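# Inflation by Misclassification in ReLU Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A small enough gradient step on a misclassified sample decreases the norm of a ReLU network, and a single neuron trained on random labels shrinks to nearly zero. We show that a second neuron can reverse this effect. Consider two ReLU neurons with fixed output weights $\pm1$, trained by SGD on Gaussian inputs with label noise and updated only on mistakes. For every learning rate and every nondegenerate initialization, the weights diverge almost surely like $t^{1/3}$, while the output stays bounded in mean square. Under pure label noise we determine the constant exactly. The same law holds for the logistic loss at small learning rates $h$. For that loss we also prove a version for symmetrically initialized networks of any width, on the time scale $h^{-5/2}$. The growth comes from the kink of the ReLU, and the known implicit regularizer of label noise is constant in this setting.

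## 1 Introduction

Label noise is usually regarded as a regularizer. Cornacchia, Hązła, Nachum and Yehudayoff [1] trace this to misclassification. They prove that a sufficiently small step on a misclassified sample decreases the norm of every layer. Hence gradient flow on the hinge loss without margin never increases the norm. They also prove that SGD with Gaussian inputs and random labels drives a single neuron close to zero.

How small the step must be depends on the sample. On a mistake, a hinge step changes the squared norm by
$$-2h|N(x)|+h^2\|\nabla N(x)\|^2 .$$
Label noise pushes the output $N$ towards zero until the two terms are comparable, however small $h$ is.

*Does misclassification still regularize if we fix the learning rate first and then keep training?*

We take the networks of Theorems 3 and 4 in [1], whose output weights are frozen at $\pm1$, and the Gaussian inputs of Theorem 2 in [1]. The answer is no, and the reason lies in the following structure.

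**Definition 1.** A *pair* consists of two ReLU neurons $w,w'$ with output weights $+1,-1$. Its *center* is $m=(w+w')/2$ and its *gap* is $\delta=(w-w')/2$. Its *wedge* is the set of inputs on which exactly one of the two neurons fires.

Misclassification keeps the gap small. The center moves only on inputs from the wedge, and these rare updates push it outwards.

### Our Contribution

Section 4 observes that on a finite dataset the norm stays bounded (Theorem 1).

Section 5 contains the main result. With fresh Gaussian inputs, the weights of a pair grow like $t^{1/3}$ almost surely (Theorem 2). This holds for the hinge loss at every learning rate and every positive noise level. Thus the norm that never increases under gradient flow tends to infinity under SGD with any constant step. Theorem 3 gives the same law for the logistic loss at small and at large learning rates.

Section 6 treats any number of pairs, for the logistic loss as $h\to0$. As long as the centers do not become nearly parallel, the cube of every neuron's norm grows linearly, at a rate independent of the width (Theorem 4). From an orthonormal start, a network of $k$ pairs grows by any prescribed factor $A$ with probability $1-O_k(d^{-1}\log A)$ in dimension $d$.

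In [1], pure label noise makes the weights vanish, the neurons stop firing, or the output cancel at bounded weights. Here half of the neurons keep firing, the output nearly cancels, and the weights are unbounded.

## 2 Related work

For smooth models, label noise moves SGD along the minimizers so as to decrease $\mathbb E\|\nabla N(x)\|^2$, on the time scale $h^{-2}$ [4–7]. For our networks with $2k$ nonzero neurons, this quantity is identically $kd$. Blanc et al. [4] already remark that their regularization is absent when only one layer of a ReLU network is trained. We find a slower drift in that case, and it increases the norm. When both layers are trained, noise can shrink or collapse neurons [8, 9]. We make no claim about a trained output layer.

Cube-root laws are known from statistical mechanics for the online perceptron [11] and for online softmax classification [12]. The idea that the exponent comes from a boundary layer of width inversely proportional to the norm belongs to that literature. There, the norm grows as a teacher is being learned. In our setting it grows even when there is nothing to learn.

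Zhao et al. [10] use the rarity of inputs on which two nearby ReLU neurons disagree to bound the time that SGD needs to separate them. The same inputs drive our effect. Langevin dynamics can escape to infinity along unbounded sets of minimizers [13], with noise injected in every direction. The noise of SGD has no component along our set of minimizers $\{w=w'\}$.

Our general tools are standard: Harris' theorem [14], correctors for averaging a fast variable [15], and the arc-cosine kernel [16].

## 3 Preliminaries

Let $d\ge2$. As in [1, 2], the network is
$$N(x)=\sum_{i=1}^{2k}v_i\operatorname{ReLU}(w_i\cdot x),\qquad v=(1,\dots,1,-1,\dots,-1),$$
and only $W=(w_1,\dots,w_{2k})$ is trained. A step of SGD on $(x,y)$ is
$$w_i\leftarrow w_i+h\,v_i\,g(N(x),y)\,\mathbf 1\{w_i\cdot x>0\}\,x .$$
For the hinge loss without margin, $g(z,y)=y\mathbf 1\{yz<0\}$. For the logistic loss, $g(z,y)=\frac12(y-\tanh\frac z2)$.

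Except in Section 4, each step uses a fresh $x\sim\mathcal N(0,I_d)$. Its label is $f(x)$, replaced with probability $p>0$ by a uniform sign. The target $f:\mathbb R^d\to\{\pm1\}$ is measurable and odd almost everywhere, for example a halfspace through the origin. So $(x,y)$ and $(-x,-y)$ have the same law.

Pure label noise is the case $p=1$. For a uniform sign $y$, put $\psi(z)=-\mathbb E_y g(z,y)$ and $\chi(z)=\mathbb E_y g(z,y)^2$. For the logistic loss, $\psi(z)=\frac12\tanh\frac z2$ and $\chi=\frac14+\psi^2$.

For a pair we write
$$r=\|m\|,\quad e=m/r,\quad P=I-ee^\top,\quad s=\|P\delta\|,\quad u=m\cdot x,\quad \xi=\delta\cdot x,$$
with $e$ arbitrary if $m=0$. Up to a null set, the wedge is $S=\{|u|<|\xi|\}$, and on it the pair outputs $\operatorname{sgn}(\xi)(u+|\xi|)$. Let $a\in\{0,\frac12,1\}$ be the fraction of the pair that fires. One step gives
$$\Delta m=\tfrac h2\,g\operatorname{sgn}(\xi)\mathbf 1_S\,x,\qquad \Delta\delta=h\,g\,a\,x. \tag{1}$$
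If $\vartheta$ is the angle between the two neurons, then
$$\Pr(S)=\frac\vartheta\pi\le\frac{\|\delta\|}r,\qquad \tan\vartheta=\frac{2rs}{r^2-\|\delta\|^2}. \tag{2}$$
Since $S$ is a cone, the event $x\in S$ is independent of $\|x\|$.

We write $\mathbb E_t$ for expectation given the first $t$ steps, and $\mu_n$ for the mean norm of a standard Gaussian vector in $\mathbb R^n$.

## 4 Finite Datasets Keep the Norm Bounded

The perceptron cycling theorem [3] says that for every finite set $\Phi$ of vectors there is $M$ with the following property. If $z_{t+1}=z_t+\phi_t$, with $\phi_t\in\Phi$ and $z_t\cdot\phi_t\le0$, then $\|z_t\|\le\|z_0\|+M$ for all $t$. It applies directly to our networks.

**Theorem 1.** *For every $k$ and every finite set of inputs there is $M$ such that training with the hinge loss, on any sequence of these inputs and any labels, satisfies $\|W^{(t)}\|\le\|W^{(0)}\|+Mh$.*

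*Proof.* An update adds $\phi=y\nabla_WN(x)$ to $W/h$. There are finitely many inputs and firing patterns, hence finitely many such $\phi$. By homogeneity, $W\cdot\phi=yN(x)<0$. ∎

## 5 Label Noise Leads to Unbounded Weights

With Gaussian inputs, boundedness fails already for $k=1$.

**Theorem 2.** *Let $k=1$, and let $w_1^{(0)},w_2^{(0)}$ be distinct and nonzero. Train with the hinge loss, any $h>0$ and any $p\in(0,1]$. Then $\sup_t\mathbb E\,N^{(t)}(x)^2<\infty$, but almost surely, for $i=1,2$,*
$$c\le\liminf_{t\to\infty}\frac{\|w_i^{(t)}\|}{h\,t^{1/3}}\le\limsup_{t\to\infty}\frac{\|w_i^{(t)}\|}{h\,t^{1/3}}\le C,$$
*where $0<c\le C<\infty$ depend only on $d,p,f$. Under pure label noise, almost surely,*
$$\lim_{t\to\infty}\frac{\|w_i^{(t)}\|^3}{t}=\frac{3\mu_{d-1}}{16\sqrt{2\pi}\,\mu_d}\,d^2h^3 .$$

**Proof in expectation.** Here we prove only that the squared norm of the center increases in expectation. The full proof is in Appendix A.

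On the wedge, $N(x)$ has the sign of $\xi$. So (1) becomes
$$\Delta m=-\tfrac h2\,x\,\mathbf 1\{x\in S,\ y\xi<0\}.$$
The event is invariant under $(x,y)\mapsto(-x,-y)$. Hence $\mathbb E_t\Delta m=0$, and the center is a martingale. Given $x\in S$, a mistake has probability between $p/2$ and $1-p/2$. Therefore
$$p\cdot\frac{h^2d\,\vartheta}{8\pi}\ \le\ \mathbb E_t\Delta r^2\ \le\ (2-p)\cdot\frac{h^2d\,\vartheta}{8\pi}. \tag{3}$$
∎

**Remark.** Equation (3) suggests the exponent. The gap behaves like the single neuron of [1], so it stays small, but the noise keeps it from converging to zero. Thus $\vartheta$ is of order $1/r$, and $r^3$ gains a constant per step on average.

For the logistic loss the center is not a martingale, since it is also pulled towards the origin. As $h\to0$, this pull cancels exactly two thirds of the outward drift. Put
$$c_d=\frac{d\,\mu_{d-1}}{32\pi}.$$

**Theorem 3.** *Initialize as in Theorem 2, and train with the logistic loss under pure label noise. There is $h_0(d)>0$ such that, if $h\le h_0(d)$ or $h>8\ln2/d$, then $\|w_i^{(t)}\|^3/t$ converges almost surely to a constant $\kappa(h,d)>0$. As $h\to0$,*
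$$\kappa(h,d)=(1+o(1))\,c_d\,h^{5/2}.$$

## 6 Networks of Any Width Inflate at the Same Rate

For general $k$ we use the symmetric initialization $w_{k+j}^{(0)}=w_j^{(0)}$, a standard way to start from the zero function [17]. Let $m_j$ be the center of the pair $(w_j,w_{k+j})$. The pairs now interact through the common output.

**Theorem 4.** *Train with the logistic loss under pure label noise, from a symmetric initialization. Assume that $w_1^{(0)},\dots,w_k^{(0)}$ span $k$ lines whose pairwise angles exceed $\epsilon>0$. Let $\zeta$ be the first time at which two of the lines $\mathbb Rm_j$ make an angle less than $\epsilon$. Fix $\tau>0$ and put $T=\lfloor\tau h^{-5/2}\rfloor$. As $h\to0$, the following hold.*

1. *In probability,*
$$\max_{t\le T\wedge\zeta}\ \max_{i\le 2k}\ \Big|\,\|w_i^{(t)}\|^3-\|w_i^{(0)}\|^3-c_dh^{5/2}t\,\Big|\to0 .$$
2. *The quantity $\liminf_{h\to0}\Pr(\zeta>T)$ is positive for every $\tau$, and it tends to $1$ as $\tau\to0$.*
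3. *There are $\epsilon_k,C_k>0$, depending only on $k$, such that if $w_1^{(0)},\dots,w_k^{(0)}$ are orthonormal and $\epsilon\le\epsilon_k$, then*
$$\liminf_{h\to0}\Pr(\zeta>T)\ge1-\frac{C_k}{d}\log(1+c_d\tau).$$

Items 1 and 2 allow the width to exceed the dimension. In item 3, taking $1+c_d\tau=A^3$ gives growth by the factor $A$. The proof is in Appendix B.

## 7 Conclusion

With a frozen output layer and a fixed learning rate, misclassification can control the function while inflating the weights. For one pair under the hinge loss, this happens at every learning rate and from every nondegenerate start.

Theorem 3 leaves out a bounded interval of learning rates. Theorem 4 assumes a symmetric start and takes $h\to0$ over $O(h^{-5/2})$ steps. Does a network with $k\ge2$ pairs diverge almost surely at a fixed $h$, from almost every initialization?

## References

[1] E. Cornacchia, J. Hązła, I. Nachum, A. Yehudayoff. Regularization by misclassification in ReLU neural networks. arXiv:2111.02154, 2021.

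[2] A. Brutzkus, A. Globerson, E. Malach, S. Shalev-Shwartz. SGD learns over-parameterized networks that provably generalize on linearly separable data. ICLR, 2018.

[3] H. D. Block, S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. Proc. Amer. Math. Soc. 26:229–235, 1970.

[4] G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein-Uhlenbeck like process. COLT, 2020.

[5] A. Damian, T. Ma, J. D. Lee. Label noise SGD provably prefers flat global minimizers. NeurIPS, 2021.

[6] Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.

[7] A. Shalova, A. Schlichting, M. Peletier. Singular-limit analysis of gradient descent with noise injection. arXiv:2404.12293, 2024.

[8] T. Zhang, Z. Zhou, M. Wang, A. Han, W. Huang, T. Suzuki, J. Yan. On the learning dynamics of two-layer linear networks with label noise SGD. arXiv:2603.10397, 2026.

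[9] F. Chen, D. Kunin, A. Yamamura, S. Ganguli. Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks. NeurIPS, 2023.

[10] R. Zhao, M. Zhang, J. Dai, J. Wu, C. Zhu, T. Che. Rare gate disagreements can limit plasticity: when gradient flow mispredicts finite-batch SGD. arXiv:2610.11475, 2026.

[11] C. W. H. Mace, A. C. C. Coolen. Statistical mechanical analysis of the dynamics of learning in perceptrons. arXiv:cond-mat/9705243, 1997.

[12] M. Kühn, Y. Thelge, B. Rosenow. A boundary-layer mechanism for one-third scaling in online softmax classification. arXiv:2605.22341, 2026.

[13] V. Portilheiro, S. Liebana, A. Saxe, P. Orbanz. Renormalized entropy from symmetries: simplicity bias and neural heat death. arXiv:2611.27889, 2026.

[14] M. Hairer, J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. Seminar on Stochastic Analysis, Random Fields and Applications VI, 2011.

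[15] G. C. Papanicolaou, D. Stroock, S. R. S. Varadhan. Martingale approach to some limit theorems. Duke Turbulence Conference, 1977.

[16] Y. Cho, L. K. Saul. Kernel methods for deep learning. NeurIPS, 2009.

[17] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

## Appendix A. Proof of Theorems 2 and 3

We treat both losses together, with $p=1$ for the logistic loss. In A.1–A.3, constants may depend on $d,h,p,f$. A step can annihilate $w_1$, $w_2$ or $\delta$ only if $x$ is parallel to it. So almost surely all three stay nonzero.

### A.1 The gap

Define a *reference chain* on $\mathbb R^d\setminus\{0\}$, with kernel $\mathcal T$, by
$$\delta\mapsto\delta+h\,b\,g(2\xi,y)\,x,$$
where $b$ is an independent fair bit. The map $(x,y)\mapsto(-x,-y)$ preserves $g(2\xi,y)x$. Hence we obtain the same kernel by taking $b=\mathbf 1\{e\cdot x>0\}$. With this choice, by (1), the reference step equals the SGD step whenever $x\notin S$.

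**Lemma 1.** *There are $\lambda>0$ and $\gamma<1$ such that $V=\exp(\lambda\|\delta\|)$ satisfies $\mathbb E_tV_{t+1}^n\le\gamma V_t^n+C$ for $n=1,2,4$, both under SGD and under the reference chain.*

*Proof.* ReLU is monotone, so $N(x)\xi\ge0$. Hence $\mathbb E_y[g]\,a\,\xi\le0$ for every $x$.

Also $N(x)-N(-x)=2\xi$. So at one of $\pm x$ we have $|N|\ge|\xi|$. If $|\xi|\ge1$, then at that point $a\ge\frac12$ and $\mathbb E_y[g]\,a\,\xi\le-c|\xi|$. Thus $\mathbb E_t[\delta\cdot\Delta\delta]\le-c\|\delta\|$ when $\|\delta\|\ge1$.

We have $\|\Delta\delta\|\le h\|x\|$ and
$$\Delta\|\delta\|\le\frac{2\delta\cdot\Delta\delta+\|\Delta\delta\|^2}{2\|\delta\|}.$$
So $\mathbb E_t\Delta\|\delta\|\le-c$ outside a ball. There $\mathbb E_t\exp(\lambda'\Delta\|\delta\|)\le1-c\lambda'+C\lambda'^2$ for $\lambda'\le1$, and inside the ball $\mathbb E_tV_{t+1}^n$ is bounded. Take $\lambda$ small.

For the reference chain, replace $N$ by $2b\xi$ and $a$ by $b=\mathbf 1\{e\cdot x>0\}$. ∎

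In particular $\sup_t\mathbb EV_t^4<\infty$. By Borel–Cantelli, almost surely
$$V_t^2=o(t),\qquad\|\delta^{(t)}\|=O(\log t). \tag{4}$$
Since $|N(x)|\le2|\xi|$, the bound on the output in Theorem 2 follows too.

For $w\neq0$, define $H_w(x)=h|g(w\cdot x,-1)|\,x$ on the halfspace $\{w\cdot x>0\}$. A mistake on which only the neuron $w$ fires replaces $w$ by $w-H_w(x)$. The map $H_w$ sends each ray bijectively to itself, satisfies $\|H_w(x)\|\ge h\|x\|/2$, and has Jacobian at most $2h^d$. Therefore, for measurable subsets $D$ of this halfspace contained in the ball of radius $R$,
$$\Pr(w\cdot x>0,\ H_w(x)\in D)\ge c(R)\operatorname{vol}(D), \tag{5}$$
uniformly in $w$.

**Lemma 2.** *The reference chain has a unique invariant law $\Pi$, and $\Pi$ dominates a positive multiple of Lebesgue measure on a ball. For some $\rho<1$, every $|G|\le V$ satisfies $|\mathcal T^nG-\Pi G|\le C\rho^nV$.*

*Proof.* Harris' theorem [14] gives existence, uniqueness and the last bound for any kernel that satisfies the inequality of Lemma 1 and whose transition laws, on each sublevel set of $V$, dominate a common nonzero measure. It suffices to check this for $\mathcal T^2$.

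Given $x$, the event $\{b=1,y=-1\}$ has probability at least $p/4$. On it, if $\xi>0$, the chain moves to $\delta-H_{2\delta}(x)$. By (5), from $1\le\|\delta\|\le R$ one step has density bounded below on the ball $\{\|\delta\|\le\frac12\}$.

For $R\ge4$, one step leads from $\|\delta\|\le R$ into that annulus with probability bounded below. This follows from (5) if $\|\delta\|<1$, and from $b=0$ otherwise. The resulting lower bound on $\mathcal T^2$ passes to $\Pi$ by invariance. ∎

### A.2 The center

Write $x=x'+(u/r)e$ with $x'=Px$, and put $\xi'=\delta\cdot x'$. The variables $u$ and $x'$ are independent, and
$$\mathbb E\big[|\xi'|\,x'x'^\top\big]=\sqrt{2/\pi}\,\big(sP+P\delta\delta^\top P/s\big), \tag{6}$$
read as zero if $s=0$. In particular, $\mathbb E|\xi'|\|x'\|^2=\sqrt{2/\pi}\,ds$ and $\mathbb E|\xi'|^3=2\sqrt{2/\pi}\,s^3$. Define
$$F(e,\delta)=\frac{3}{2\sqrt{2\pi}}\,\mathbb E\int_{-|\xi'|}^{|\xi'|}\Big(\frac{h^2}4\chi(u+|\xi'|)\|x'\|^2-h\,u\,\psi(u+|\xi'|)\Big)du. \tag{7}$$
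This function is continuous and is $O((1+\|\delta\|)^2)$. For the hinge loss, $F=3h^2ds/(8\pi)$.

**Lemma 3.** *We have $\mathbb E_t(\Delta r^3)^2\le C(1+r)(1+\|\delta\|)^3$. As $r\to\infty$, uniformly in $e$ and $\delta$,*
$$pF-o(1)V^2\le\mathbb E_t\Delta r^3\le(2-p)F+o(1)V^2 .$$

*Proof.* By (1),
$$Z:=\Delta r^2=\mathbf 1_S\big(hg\operatorname{sgn}(\xi)u+\tfrac{h^2}4g^2\|x\|^2\big),\qquad \big|\Delta r^3-\tfrac32rZ\big|\le|Z|^{3/2}. \tag{8}$$
On $S$ we have $|Z|\le C(1+\|\delta\|)(1+\|x\|^2)$. Together with (2), this gives the second moment bound, as well as $\mathbb E_t|Z|^{3/2}=O(V/r)$ and $r\mathbb E_t|Z|=O(V)$.

Since $V/V^2\to0$ as $\|\delta\|\to\infty$, it remains to estimate $\frac32r\mathbb E_tZ$ for bounded $\delta$. For the hinge loss, use (3) and $r\vartheta-2s\to0$.

For the logistic loss, fix $e$ by rotational symmetry, and let $r\to\infty$ with $\delta$ convergent. Then $r$ times the density of $u$ increases to $1/\sqrt{2\pi}$. For fixed $(u,x')$ we have $x\to x'$ and $\xi-\xi'\to0$. Eventually $S\subseteq\{|u|\le2|\xi'|\}$. Dominated convergence gives $\frac32r\mathbb E_tZ-F\to0$. ∎

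### A.3 Escape to infinity

Let $\kappa(e)=\Pi F(e,\cdot)$, and let $\kappa_-,\kappa_+$ be its minimum and maximum on the sphere.

**Lemma 4.** *If $\kappa_->0$, then almost surely*
$$p\kappa_-\le\liminf_t r_t^3/t\le\limsup_t r_t^3/t\le(2-p)\kappa_+ .$$

*Proof.* **A function with positive drift.** Put $U(e,\cdot)=\sum_{n\ge0}(\mathcal T^nF(e,\cdot)-\kappa(e))$. By Lemma 2, $|U|\le CV$ and $\mathcal TU-U=\kappa(e)-F$. Off the wedge, $e$ does not move and $\delta$ takes the reference step. Hence, by (2),
$$\mathbb E_t\Delta U=\kappa(e)-F+O(V\|\delta\|/r).$$

Fix a small $\eta>0$ and set $Y=r^3+pU-\eta V^2$. By Lemmas 1 and 3, there is $R$ such that
$$\mathbb E_t\Delta Y\ge\alpha:=p\kappa_--C\eta>0\qquad\text{whenever } r\ge R,$$
where $C$ does not depend on $\eta$. The function $pU-\eta V^2$ is bounded above, so for some $y_0$ the inequality $Y>y_0$ forces $r\ge R$. Thus $Y^*=\max(Y,y_0)$ satisfies $\mathbb E_t\Delta Y^*\ge\alpha\mathbf 1\{Y_t>y_0\}$.

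By (8) and Lemma 1, $\mathbb Er_t^2=O(t)$. Lemma 3 and Cauchy–Schwarz then give $\mathbb E(\Delta Y^*_t)^2=O(\sqrt t)$. By the strong law for martingales, almost surely
$$Y_t^*\ge\alpha\,\#\{t'<t:Y_{t'}>y_0\}-o(t). \tag{9}$$

**Leaving bounded sets.** We claim that from any bounded set of states, $Y$ exceeds $y_0$ within three steps with probability bounded below. Suppose $\|w_1\|,\|w_2\|\le R_1$.

If $\vartheta<\pi/4$, consider a mistake on an input within angle $\pi/8$ of $w_1$, with $20R_1\le h\|x\|\le40R_1$. Both neurons fire, and they move in opposite directions by between $10R_1$ and $40R_1$. So after at most one step we may assume that $\vartheta\ge\pi/4$ and that both norms are at most $R_2=41R_1$.

Let $\hat w=w_2/\|w_2\|$. Choose a unit vector $q\perp\hat w$ with $w_1\cdot q=\|w_1\|\sin\vartheta$, and let $A$ be large.

- Every $z$ within distance $\frac12$ of $Aq-\hat w$ activates only $w_1$, because $A\sin\vartheta-\cos\vartheta>\frac12$ on $[\pi/4,\pi]$. By (5), with probability bounded below, the next step replaces $w_1$ by $w_1-z$ for such a $z$.
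- Every $z'$ within distance $\frac12$ of $Aq+\hat w$ now activates only $w_2$. Again by (5), with probability bounded below, the following step replaces $w_2$ by $w_2-z'$ for such a $z'$.

At this point $r\ge A-R_2-1$ and $\|\delta\|\le R_2+2$. So $Y>y_0$ if $A$ is large enough, which proves the claim.

**Conclusion.** Lemma 1 and the martingale strong law give $\limsup_t\frac1t\sum_{t'<t}V_{t'}\le C/(1-\gamma)$. So for some constant $D_0$, the times with $\|\delta\|\le D_0$ have lower density at least $\frac12$.

The states with $\|\delta\|\le D_0$ and $Y\le y_0$ form a bounded set. Apply the claim to this set, and apply the strong law along each residue class of times modulo $3$. It follows that the times with $Y>y_0$ have positive lower density.

By (9), $Y_t\to\infty$, so these times have density one. Applying (9) again, together with (4), gives $\liminf r_t^3/t\ge\alpha$.

In particular, $r_t\to\infty$. So $r^3+(2-p)U+\eta V^2$ eventually has drift at most $(2-p)\kappa_++C\eta$, and the same strong law gives the upper bound. Let $\eta\to0$. ∎

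By (4), we may replace $r_t$ by $\|w_i^{(t)}\|$ in Lemma 4.

### A.4 The constants

When $p=1$, uniqueness makes $\Pi$ rotationally invariant. Then $\kappa(e)$ is a constant $\kappa$, and the two bounds of Lemma 4 coincide.

**Hinge loss.** Here $\kappa(e)=\frac{3h^2d}{8\pi}\Pi(\|P\delta\|)$ is continuous, and it is positive by Lemma 2. The reference chain for $\delta/h$ does not depend on $h$, so $\kappa_\pm$ are proportional to $h^3$.

For $p=1$, stationarity of $\|\delta\|^2$ gives $\sqrt{2/\pi}\,\Pi(\|\delta\|)=hd/2$. Rotational invariance gives $\Pi(s)=\Pi(\|\delta\|)\mu_{d-1}/\mu_d$. Substituting proves Theorem 2.

**Logistic loss, large $h$.** Since $\frac12-\psi(z)=1/(1+\exp z)$,
$$\int_{-|\xi'|}^{|\xi'|}u\,\psi(u+|\xi'|)\,du\le|\xi'|\int_0^\infty\frac{dz}{1+\exp z}=|\xi'|\ln2 .$$
With $\chi\ge\frac14$ and (6), this yields $F\ge\frac{3hs}{2\pi}\big(\frac{hd}8-\ln2\big)$. So $\kappa>0$ when $h>8\ln2/d$.

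**Logistic loss, small $h$.** Put $\nu=\delta/\sqrt h$, and write $\langle\cdot\rangle$ for the mean over $\nu\sim\mathcal N(0,I/4)$. For a positive definite matrix $K$, let
$$\mathcal A_K\phi=\tfrac18\operatorname{tr}(K\nabla^2\phi)-\tfrac12K\nu\cdot\nabla\phi .$$

**Lemma 5.** *Every polynomial $q(\nu)$ with $\langle q\rangle=0$ equals $\mathcal A_K\phi$ for a polynomial $\phi$ whose coefficients depend smoothly on $K$.*

*Proof.* Integration by parts gives $\langle\mathcal A_K\phi\rangle=0$ and $\langle\phi\mathcal A_K\phi\rangle=-\frac18\langle\nabla\phi\cdot K\nabla\phi\rangle$. So, among polynomials of degree at most $n$, $\mathcal A_K$ maps those without constant term injectively to those of mean zero. The two spaces have the same dimension. ∎

For the reference chain with $h\le1$, we have $\|\Delta\nu\|\le\sqrt h\|x\|$ and
$$\nu\cdot\mathbb E_t\Delta\nu=-\tfrac14\mathbb E[\xi\tanh\xi]\le-\frac{ch\|\nu\|^2}{1+\|\nu\|}.$$
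Stationarity of $\|\nu\|^{2n}$ therefore gives $\Pi\big(\|\nu\|^{2n}/(1+\|\nu\|)\big)\le C_n\Pi(1+\|\nu\|^{2n-2})$. So all moments of $\nu$ are bounded uniformly in $h$.

For a polynomial $\phi$, Taylor expansion now gives $0=\Pi(\mathcal T\phi-\phi)=h\,\Pi(\mathcal A_{I/2}\phi)+O(h^{3/2})$. By Lemma 5, $\nu$ converges to $\mathcal N(0,I/4)$ with all moments as $h\to0$.

Insert $\psi(z)=z/4+O(|z|^3)$ and $\chi(z)=\frac14+O(z^2)$ in (7). This gives $F=h^{5/2}F_0+O(h^{7/2}(1+\|\nu\|)^5)$, where
$$F_0=\frac1{2\pi}\Big(\frac{3d}8\|P\nu\|-\|P\nu\|^3\Big).$$
Finally,
$$\langle\|P\nu\|\rangle=\frac{\mu_{d-1}}2,\qquad\langle\|P\nu\|^3\rangle=\frac d4\cdot\frac{\mu_{d-1}}2,\qquad\text{so}\quad\langle F_0\rangle=c_d. \tag{10}$$
Thus $\kappa\sim c_dh^{5/2}$, which is positive for small $h$. This proves Theorem 3. ∎

## Appendix B. Proof of Theorem 4

We index the notation of Section 3 by the pair $j$, and write $N_j$ for the output of that pair. Now $m,\delta$ and $\nu=\delta/\sqrt h$ denote the stacked vectors in $\mathbb R^{kd}$.

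Let $\mathcal K$ be the compact set of those $m$ whose lines make angles at least $\epsilon$ and whose radii satisfy
$$\tfrac12\|w_j^{(0)}\|^3\le r_j^3\le\|w_j^{(0)}\|^3+c_d\tau+1 .$$
Let $\sigma$ be the first time at which $m\notin\mathcal K$, or $\|\delta\|>h^{1/4}$, or $t=T$. One-step estimates are made at times $t<\sigma$. Constants do not depend on $h$, and $O^*(h^\alpha)$ means $O(h^\alpha(1+\|\nu\|)^C)$.

Functions of $m$ are modified outside a fixed neighborhood of $\mathcal K$ so that they and their derivatives are bounded. Each center moves by at most $h\|x\|$ in a step, so $m^{(\sigma)}$ lies in that neighborhood with probability $1-o(1)$.

### B.1 One step

Define block matrices $K(m)$ and $\Omega=\operatorname{diag}(\Omega_j)$ by
$$K_{jl}=\mathbb E\big[xx^\top\mathbf 1\{u_j>0,u_l>0\}\big],\qquad\Omega_j=\mathbb E\big[xx^\top\mathbf 1_{S_j}\big].$$
The matrix $K$ depends only on the directions $e_j$, and $K_{jj}=I/2$.

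It is positive definite when the lines are distinct. Indeed, suppose that $\sum_j(z_j\cdot x)\mathbf 1\{u_j>0\}$ vanishes almost everywhere. Comparing two adjacent cells on the two sides of $m_j^\perp$ gives $z_j=0$. Thus $K\succeq cI$ on $\mathcal K$.

**Lemma 6.** *We have*
$$\begin{aligned}
\mathbb E_t\Delta m&=-\tfrac h4\nabla_m(\delta^\top K\delta)-\tfrac h8\Omega m+O(h\|\delta\|^4),\\
\mathbb E_t\Delta\delta&=-\tfrac h2K\delta+\tfrac h8\Omega\delta+O(h\|\delta\|^3),\\
\mathbb E_t\Delta m\Delta m^\top&=\tfrac{h^2}{16}\Omega+O(h^2\|\delta\|^2),\\
\mathbb E_t\Delta\delta\Delta\delta^\top&=\tfrac{h^2}4K-\tfrac{h^2}{16}\Omega+O(h^2\|\delta\|^2).
\end{aligned}$$
*For each pair, omitting its index,*
$$\Omega=\frac2{\pi r}\Big(sP+\frac{P\delta\delta^\top P}s\Big)+O(\|\delta\|^2),\qquad
\Omega m=\frac{4s^3}{3\pi r^2}\,e+\frac{4s(e\cdot\delta)}{\pi r^2}\,P\delta+O(\|\delta\|^4). \tag{11}$$

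*Proof.* Equation (1) reads $\Delta m=\frac h2g\nabla_mN$ and $\Delta\delta=\frac h2g\nabla_\delta N$. We have $|N|\le C\|\delta\|\|x\|$ and $\Pr(S_j)=O(\|\delta\|)$. So replacing $\psi(N)$ by $N/4$ and $\chi(N)$ by $\frac14$ stays within the stated errors.

For a single pair, the symmetry $x\mapsto-x$ gives
$$\begin{aligned}
\mathbb E[N_j\nabla_{m_j}N_j]&=\Omega_jm_j,&\mathbb E[(\nabla_{m_j}N_j)^{\otimes2}]&=\Omega_j,\\
\mathbb E[N_j\nabla_{\delta_j}N_j]&=(2I-\Omega_j)\delta_j,&\mathbb E[(\nabla_{\delta_j}N_j)^{\otimes2}]&=2I-\Omega_j .
\end{aligned}$$

For different pairs, recall [16] that for vectors $w,w'$ at angle $\theta$,
$$\mathbb E[\operatorname{ReLU}(w\cdot x)\operatorname{ReLU}(w'\cdot x)]=\frac{\|w\|\|w'\|}{2\pi}\big(\sin\theta+(\pi-\theta)\cos\theta\big).$$
This is smooth at nonparallel vectors, with mixed derivative $\mathbb E[xx^\top\mathbf 1\{w\cdot x>0,w'\cdot x>0\}]$. Hence, for $j\ne l$, the function $\mathbb E[N_jN_l]$ is smooth and odd in each of $\delta_j,\delta_l$. It equals $4\delta_j^\top K_{jl}\delta_l$ plus a smooth remainder that vanishes to order four in $\delta$. Its first derivatives give the cross terms of the drifts. Its mixed derivatives in the pairs $j$ and $l$ give the off-diagonal blocks of the second moments.

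For (11), fix $x'$ and put $\beta=e\cdot\delta/r$. The wedge is the interval of $u$ with endpoints $\xi'/(1-\beta)$ and $-\xi'/(1+\beta)$. The density of $u$ is $(1+O(u^2))/(r\sqrt{2\pi})$. Integrate $xx^\top$ and $ux$ over this interval, with $x=x'+(u/r)e$, and apply (6). ∎

### B.2 Averaging over the gaps

By Lemma 6, $\nu\cdot\mathbb E_t\Delta\nu\le-ch\|\nu\|^2$ for small $h$. Also $\|\Delta\nu\|\le C\sqrt h\|x\|$. Hence $\mathbb E_t\Delta\|\nu\|^{2n}\le-ch\|\nu\|^{2n}+C_nh$. Since $\nu^{(0)}=0$, induction gives
$$\mathbb E\big[\|\nu^{(t)}\|^{2n}\mathbf 1\{t\le\sigma\}\big]\le C'_n . \tag{12}$$
A union bound with large $n$ shows that $\Pr(\|\delta^{(\sigma)}\|>h^{1/4})\to0$. By (12), errors $O^*(h^\alpha)$ with $\alpha>5/2$ sum to $o(1)$ in $L^1$ up to time $\sigma$.

**Lemma 7.** *Let $G(m,\nu)$ be continuous, of polynomial growth in $\nu$ uniformly on $\mathcal K$, and with $\langle G(m,\cdot)\rangle=0$ for all $m\in\mathcal K$. Then*
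$$\mathbb E\max_{t\le\sigma}\Big|h^{5/2}\sum_{t'<t}G(m^{(t')},\nu^{(t')})\Big|\to0 .$$

*Proof.* First let $G$ be a monomial in $m$ times a centered monomial in $\nu$. Take $\phi(m,\nu)$ from Lemma 5 with $\mathcal A_{K(m)}\phi=G$. By Lemma 6 and $\Pr(\Delta m\neq0)=O^*(\sqrt h)$,
$$\mathbb E_t\Delta\phi=hG+O^*(h^{3/2}),\qquad\mathbb E_t(\Delta\phi)^2=O^*(h).$$
So the scaled sum equals $h^{3/2}(\phi_t-\phi_0-M_t)+\sum_{t'<t}O^*(h^3)$, where $M$ is a martingale. Doob's inequality gives $\mathbb E\max|M_t|=O(h^{-3/4})$, and (12) gives $\mathbb E\max|\phi_t|=O(\sqrt T)=O(h^{-5/4})$. This proves the special case.

Now take any sequence $h\to0$. Pass to a subsequence along which these countably many maxima tend to zero almost surely. For any choice of times $t\le\sigma$, consider the measures that put mass $h^{5/2}$ on each $(m^{(t')},\nu^{(t')})$ with $t'<t$.

Their moments are bounded. Any limit point has the same moments as the product of its $m$-marginal with $\mathcal N(0,I/4)$. That product is determined by its moments, so it is the limit point. Hence the integrals of a general $G$ tend to zero. The maxima are bounded in $L^2$ by (12), so they also converge in $L^1$. ∎

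### B.3 Proof of item 1

Since $K$ does not depend on the radii, Lemma 6 gives
$$\mathbb E_t\Delta r_j^2=\frac1{\pi r_j}\Big(\frac{h^2d}8s_j-\frac h3s_j^3\Big)+O^*(h^3).$$
In (8) we have $|Z|\le(h\|\delta\|\|x\|+h^2\|x\|^2)\mathbf 1_{S_j}$. Therefore
$$\mathbb E_t\Delta r_j^3=h^{5/2}F_0(e_j,\nu_j)+O^*(h^{11/4}),\qquad\mathbb E_t(\Delta r_j^3)^2=O^*(h^{7/2}).$$
The martingale part of $r_j^3$ thus has total variance $O(h)$. By Lemma 7 and (10), we may replace $F_0$ by $c_d$. This proves the stated law for $r_j$ up to time $\sigma$.

So, with probability $1-o(1)$, neither the radii nor the gaps cause the stop, and $\sigma=T\wedge\zeta$. Finally, both neurons of pair $j$ have norm within $\|\delta\|\le h^{1/4}$ of $r_j$. ∎

### B.4 The motion of the directions

Let $\varphi(m)$ be a $C^3$ function that depends only on the directions. Let $\dot K$ be the derivative of $K$ along $\nabla\varphi$, and let $B(m)$ be the symmetric solution of
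$$KB+BK=-\tfrac12\dot K .$$
Define
$$\mathcal G\varphi=\frac{2c_d}{d-1}\sum_j\frac1{r_j}\operatorname{tr}\Big[P_j\big(\tfrac12\nabla^2_{jj}\varphi+B_{jj}\big)\Big]. \tag{13}$$

**Lemma 8.** *Uniformly in $t\le T$,*
$$\mathbb E\varphi(m^{(t\wedge\sigma)})=\varphi(m^{(0)})+h^{5/2}\,\mathbb E\sum_{t'<t\wedge\sigma}\mathcal G\varphi(m^{(t')})+o(1).$$

*Proof.* By Lemma 6,
$$\begin{aligned}
\mathbb E_t\Delta\varphi&=-\tfrac h4\delta^\top\dot K\delta-\tfrac h8\nabla\varphi\cdot\Omega m+\tfrac{h^2}{32}\operatorname{tr}(\Omega\nabla^2\varphi)+O^*(h^3),\\
\mathbb E_t\Delta(\delta^\top B\delta)&=-h\,\delta^\top BK\delta+\tfrac{h^2}4\operatorname{tr}(BK)+\tfrac h4\delta^\top B\Omega\delta-\tfrac{h^2}{16}\operatorname{tr}(B\Omega)+O^*(h^3).
\end{aligned}$$
In the second line the change of $B$ is absorbed by the error. Indeed, $\mathbb E_t\Delta B=O^*(h^2)$, $\mathbb E_t\|\Delta m\|\|\Delta\delta\|=O^*(h^{5/2})$ and $\mathbb E_t\|\Delta m\|\|\Delta\delta\|^2=O(h^3)$.

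Add the two lines. The first terms cancel by the choice of $B$. Also $\operatorname{tr}(BK)=-\frac14\operatorname{tr}\dot K=0$, since $\operatorname{tr}K$ is constant. By (11), what remains is $h^{5/2}$ times a continuous function of $(m,\nu)$ of polynomial growth, plus $O^*(h^3)$.

We compute its Gaussian mean. Put $\mathsf D=\frac{2c_d}{d-1}\operatorname{diag}(P_j/r_j)$. By (10) and (11), up to $O(h^3)$,
$$\tfrac{h^2}{16}\langle\Omega\rangle=h^{5/2}\mathsf D,\qquad\tfrac h4\langle\Omega\delta\delta^\top\rangle=2h^{5/2}\mathsf D,\qquad h\langle\nabla\varphi\cdot\Omega m\rangle=0 .$$
The last identity holds because $\nabla_j\varphi\perp e_j$, and the other term of $\Omega m$ in (11) is odd in $e_j\cdot\delta_j$. So the mean is $\mathcal G\varphi$. Sum over time, apply Lemma 7, and note that $\mathbb E|\delta^\top B\delta|=o(1)$ at time $t\wedge\sigma$. ∎

### B.5 Proof of item 2

Put $\omega=\eta^2-\sum_j\|e_j-e_j^{(0)}\|^2$. Choose $\eta\le1$ so small that $\omega\ge0$ keeps all angles between the lines above $\epsilon$. Let $\varphi=\omega_+^4$.

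Since $\|B\|\le C\|\nabla\varphi\|$, equation (13) gives
$$\mathcal G\varphi\ge c\,\omega_+^2\|\nabla\omega\|^2-C\omega_+^3\ge-\Lambda\varphi\qquad\text{on }\mathcal K$$
for some $\Lambda$. The last step uses that $\|\nabla\omega\|$ is bounded below near $\omega=0$.

By Lemma 8, the numbers $y_t=\mathbb E\varphi(m^{(t\wedge\sigma)})$ satisfy
$$y_{t_2}\ge y_{t_1}-\Lambda h^{5/2}\sum_{t_1\le t<t_2}y_t-o(1)\qquad\text{for all }t_1\le t_2\le T .$$
Apply this with $t_2=T$ and with $t_1$ the last time at which $y_t\ge y_0(1-\Lambda h^{5/2})^t$. We obtain $y_T\ge y_0\exp(-\Lambda\tau)-o(1)$.

Now $\varphi\le y_0$, and $\varphi$ vanishes at time $\zeta$. Hence $\Pr(\zeta>T)\ge\exp(-\Lambda\tau)-o(1)$. The same $\Lambda$ works for all smaller $\tau$. ∎

### B.6 Proof of item 3

We may assume $k\ge2$. Let $Q=(e_j\cdot e_l)$, and let $K_0$ be the $k\times k$ matrix with entries
$$\Pr(u_j>0,u_l>0)=\tfrac14+\tfrac1{2\pi}\arcsin Q_{jl}.$$
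For nonsingular $Q$, define
$$\Psi(Q)=\log\det(2\pi K_0)-\log\det Q .$$

**The test function.** The power series of $\arcsin$ has nonnegative coefficients. By the Schur product theorem, $2\pi K_0\succeq(\arcsin Q_{jl})\succeq Q$. So all eigenvalues of $2\pi Q^{-1}K_0$ are at least $1$.

Suppose that lines $j$ and $l$ make an angle $\theta$. Testing on the vector with entries $1$ and $-\operatorname{sgn}Q_{jl}$ in places $j,l$ shows that the largest eigenvalue is at least $\theta/(1-\cos\theta)\ge2/\theta$. Thus $\Psi\ge\log(2/\theta)$.

On the set $\{\Psi\le\Psi(I)+1\}$, all angles are therefore at least $\epsilon_k:=2\exp(-\Psi(I)-1)$. For lines separated in this way, $\det K_0$ is bounded below by compactness. Indeed, if they are realized in $\mathbb R^{k+1}$, then $K_0$ is a block of the positive definite matrix $K$. Hence $\det Q$ is also bounded below on this set, and the set is compact.

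Let $\Theta$ be smooth and nondecreasing, equal to $0$ up to $\Psi(I)$ and to $1$ from $\Psi(I)+1$ on. Put $\varphi=\Theta(\Psi)$, with $\varphi=1$ when $Q$ is singular. Then $\varphi$ is smooth, vanishes at initialization, and equals $1$ at time $\zeta$. It is locally constant near singular $Q$.

**Its drift.** Suppose that $Q$ is nonsingular and all radii equal $r$. Let $\mathcal E$ be the span of the centers, so that $\nabla_j\varphi\in\mathcal E$. The matrices $K$, $\dot K$ and $B$ respect the splitting
$$\mathbb R^{kd}=(\mathbb R^k\otimes\mathcal E)\oplus(\mathbb R^k\otimes\mathcal E^\perp).$$
We split the traces in (13) accordingly.

On the second summand, $K=K_0\otimes I$ and $B=B_0\otimes I$, where the equation for $B$ gives
$$\operatorname{tr}B_0=-\tfrac14\nabla\varphi\cdot\nabla\log\det K_0 .$$
Let $z\in\mathcal E^\perp$ be a unit vector. Replacing $m_j$ by $m_j+\alpha z$ multiplies $Q_{jl}$ by $(1+\alpha^2/r^2)^{-1/2}$ for $l\ne j$. Regarding $\varphi$ as a function of the off-diagonal entries of $Q$, we get
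$$z^\top\nabla^2_{jj}\varphi\,z=-\frac1{r^2}\sum_{l\ne j}Q_{jl}\frac{\partial\varphi}{\partial Q_{jl}}=\tfrac12\nabla_j\varphi\cdot\nabla_j\log\det Q .$$
The second equality uses $\nabla_jQ_{jl}=(m_l-Q_{jl}m_j)/r^2$ and $\nabla_j\log\det Q=2m_j^*-2m_j/r^2$, where $(m_j^*)$ is the basis of $\mathcal E$ dual to $(m_j)$.

So $\mathcal E^\perp$ contributes to the sum of the traces exactly
$$-\tfrac{d-k}4\,\nabla\varphi\cdot\nabla\Psi=-\tfrac{d-k}4\,\Theta'(\Psi)\|\nabla\Psi\|^2\le0 .$$
The contribution of $\mathcal E$ is computed inside $\mathbb R^k$ and does not depend on $d$. By compactness and homogeneity, it is $O_k(r^{-2})$. Hence
$$\mathcal G\varphi\le\frac{C_k\,c_d}{d\,r^3}.$$

By item 1, all $r_j^3$ are uniformly within $o(1)$ of $1+c_dh^{5/2}t$, with probability $1-o(1)$. Since $\mathcal G\varphi$ is continuous on $\mathcal K$, Lemma 8 gives
$$\Pr(\zeta\le T)\le\mathbb E\varphi(m^{(\sigma)})+o(1)\le\frac{C_k}d\int_0^\tau\frac{c_d\,d\tau'}{1+c_d\tau'}+o(1)=\frac{C_k}d\log(1+c_d\tau)+o(1).$$
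∎
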